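# Bellman Calibration Beyond the Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc Bellman calibration should remove systematic Bellman residuals from a value predictor without destroying its accuracy. Histogram calibration is known to meet both goals at rate $(\log n/n)^{1/3}$ from $n$ independent transitions. We show that the cube root is forced only by the noise of the Bellman target given the full state. Misspecification and temporal dependence contribute a parametric term. Given $N$ independent trajectories containing $n$ transitions, with target noise level $\nu$, our procedure attains calibration error and additive value error of order

$$
(\nu/n)^{1/3}+\sqrt{\log N/N}
$$

for fixed discounting and coverage. It needs no mixing, stationarity, realizability, or Bellman completeness, and it also applies to the Bellman optimality operator. For independent transitions with noiseless targets, the exponent improves from $1/3$ to $1/2$. We prove a matching minimax lower bound. We also show that histograms whose bins depend only on the predictions cannot beat $N^{-1/3}$, even without noise.

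## 1 Introduction

Value predictors learned from logged data guide decisions whose consequences appear much later, so their numerical scale matters. Van der Laan and Kallus (2025) introduced *Bellman calibration* to assess that scale. The criterion asks that the Bellman residual have mean zero given the prediction. Their histogram procedure turns an initial predictor $\hat v$ into a predictor $V$. With the number of bins balanced, their Theorems 3 and 4 give

$$
\mathrm{Cal}(V)\le C\Big(\frac{\log n}{n}\Big)^{1/3},\qquad
\|V-v_0\|\le\kappa\Big\{\|\hat v-v_0\|+C\Big(\frac{\log n}{n}\Big)^{1/3}\Big\},
\tag{1}
$$

apart from auxiliary-model and iteration errors. Here $v_0$ is the true value function, $\kappa$ combines coverage and horizon, and the $n$ transitions are independent. Both halves of (1) matter, since a constant predictor is easy to calibrate.

The rate in (1) balances a sampling error of about $\sqrt{B/n}$ against a rounding error $1/B$. The sampling error has two sources. Bellman targets are random given the state, and states sharing a bin may have different Bellman residuals. The second source persists in deterministic environments and need not average out along a trajectory. However, it is large only when the predictor is inaccurate, and an inaccurate predictor loses relatively little from coarse bins.

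We turn this observation into a procedure. Its bins balance the product of probability mass and width, and a held-out comparison selects their resolution. The table compares the resulting rates with (1), for fixed discounting and coverage. The coefficient of $\|\hat v-v_0\|$ in our bound is at most $2\kappa$.

| Data | Rate from (1) | This paper |
|---|---|---|
| Independent transitions, $\nu\asymp1$ | $(\log n/n)^{1/3}$ | $n^{-1/3}$ |
| Independent transitions, $\nu\le n^{-1/2}$ | $(\log n/n)^{1/3}$ | $(\log n/n)^{1/2}$ |
| Trajectories of length $n^{1/3}$, $\nu\asymp1$ | $n^{-2/9}(\log n)^{1/3}$, using one transition per trajectory | $n^{-1/3}(\log n)^{1/2}$ |

**Contributions.**

1. We prove a **localized calibration bound** for histograms that separates target noise from value error (Theorem 1).
2. We introduce **Balanced Bellman Calibration** and prove the improved joint guarantee, for both policy evaluation and control (Theorem 2, our main result).
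3. We prove **lower bounds** showing that the rate is minimax optimal and that bins chosen from the predictions alone cannot attain it (Theorems 3 and 4).

### 1.1 Related work

**Post-hoc calibration.** The closest work is van der Laan and Kallus (2025). We use their calibration error, doubly robust target, histogram iteration, and error-propagation argument. Their appendix on control gives population results and leaves the finite-sample analysis open. Van der Laan and Kallus (2026) calibrate occupancy ratios. Morimura (2026) bins along a learned error model, retaining independent transitions and the statistical term $\sqrt{(B/n)\log(n/B)}$.

For supervised prediction, Gupta and Ramdas (2021) analyze histogram binning, and Hu, Tian and Yang (2026) establish an optimal cube-root rate for online recalibration. Liu, Luo and Ratliff (2026) and Huang et al. (2026) adapt partitions to obtain faster online calibration in benign environments. Compromises between equal-width and equal-mass bins also appear in density display (Denby and Mallows, 2009). Our selection rule is in the spirit of Lepski (1991).

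**Value estimation from dependent data.** Splitting temporal-difference fluctuations into martingale noise and misspecification is an established idea; see Duan and Wainwright (2022) and, for Markovian stochastic approximation, Mou et al. (2021). We use the same split. The new step is to choose the partition so that the misspecification part of the calibration error is parametric, however inaccurate the initial predictor is.

## 2 Calibration from Trajectory Data

### 2.1 Setup and Notation

Consider an MDP with finitely many actions, discount $\gamma\in[0,1)$, behavior policy $b_0$, and target policy $\pi$. Scale the mean reward so that $|r_0|\le1-\gamma$. Let $\mathcal V$ be the set of measurable state functions with values in $[-1,1]$. The Bellman operator $\mathcal Tv=\pi r_0+\gamma P_\pi v$ maps $\mathcal V$ into itself and has fixed point $v_0$. We are given $\hat v\in\mathcal V$.

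A trajectory consists of transitions $O_t=(S_t,A_t,R_t,S_t')$, $t=1,\dots,L$. Given $S_t$ and all earlier transitions, $A_t$ is drawn from $b_0(\cdot\mid S_t)$ and $(R_t,S_t')$ is drawn from the MDP. We observe three independent folds, each containing $N$ i.i.d. trajectories, and put $n=NL$. Independent transitions are the case $L=1$.

Let $\rho=L^{-1}\sum_t\mathrm{Law}(S_t)$, and let $P_0$ be the law of a transition with $S\sim\rho$. Write $\mathbb P_k$ for the average over the transitions in fold $k$, $\|\cdot\|$ for the $L^2(P_0)$ norm, and $|\cdot|$ for the Euclidean norm. The calibration error is

$$
\mathrm{Cal}(v)=\big\|E_\rho[(\mathcal Tv-v)(S)\mid v(S)]\big\|.
$$

Throughout, $\delta\in(0,1/8]$ and $\ell=\log(N/\delta)$.

### 2.2 Bellman Targets and Their Noise

Let $\hat w$ estimate $w=\pi/b_0$, and let $\hat q_v$ estimate $q_v=E[R+\gamma v(S')\mid S,A]$. The doubly robust target and its residual are

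$$
\widehat Y_v=(\pi\hat q_v)(S)+\hat w(A\mid S)\{R+\gamma v(S')-\hat q_v(S,A)\},
\qquad Z_v=\widehat Y_v-v(S).
$$

Define the bias $\beta_v=E[\widehat Y_v\mid S]-\mathcal Tv$ and its size $\eta(v)=\|\beta_v\|$. Direct calculation gives $\beta_v=b_0\{(w-\hat w)(\hat q_v-q_v)\}$, so $\eta$ is the auxiliary-model term of van der Laan and Kallus.

**Q-functions and control.** Our results also hold with the state–action pair as the state and either target

$$
R+\gamma\sum_a\pi(a\mid S')v(S',a)
\qquad\text{or}\qquad
R+\gamma\max_av(S',a).
\tag{2}
$$

Then $\mathcal T$ is the corresponding operator, $v_0$ is $Q^\pi$ or $Q^\star$, and $\eta\equiv0$.

**Noise level.** Define

$$
\sigma^2(s)=\mathrm{Var}(\widehat Y_{v_0}\mid S=s),\qquad
\nu=\|\sigma\|_\infty\,\|\sigma\|.
$$

The variance conditions on the full state, so it excludes the variation that $\hat v$ fails to explain. With deterministic rewards and dynamics, the targets (2) have $\nu=0$. In the same environments, the doubly robust target has $\|\sigma\|\le\|\hat w(\hat q_{v_0}-q_{v_0})\|$.

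## 3 Balanced Bellman Calibration

### 3.1 Histogram Calibration on a Fixed Partition

Let $\mathcal P$ partition $[-1,1]$ into intervals $I_1,\dots,I_J$. Put $1_j=\mathbf 1\{\hat v(S)\in I_j\}$ and $p_j=P_01_j$. Let $\mathcal H\subset\mathcal V$ consist of the predictors constant on each bin, and let $\Pi$ be conditional expectation given the bin. Define

$$
D=\Big(\sum_j\frac1{p_j}\Big)^{1/2},\qquad
\kappa(\mathcal P)=\sum_{t\ge0}\gamma^t
\Big\|\frac{d\{\rho(\Pi P_\pi)^t\}}{d\rho}\Big\|_\infty^{1/2}.
$$

For control, take the supremum of the last sum over policies. This is the factor $\sqrt{\mathcal C_{B,\gamma}}/(1-\gamma)$ of van der Laan and Kallus.

We fit on fold 2 with the update

$$
(Uv)_j=\mathrm{clip}_{[-1,1]}\Big(\frac{\mathbb P_2[1_j\widehat Y_v]}{\mathbb P_21_j}\Big),
$$

assigning zero to empty bins. The observable iteration error is $\xi(v)=\{\mathbb P_2(Uv-v)^2\}^{1/2}$. We use the following conditions.

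**C1 Bounded, Lipschitz targets.** For some $\Lambda\ge1$ and all $u,v\in\mathcal V$, $\|Z_v\|_\infty\le\Lambda$ and $\|Z_u-Z_v\|_\infty\le\Lambda\|u-v\|_\infty$.

**C2 Sample splitting.** The predictor $\hat v$ and the map $v\mapsto\widehat Y_v$ are independent of the three folds. We condition on them.

**C3 Mean-square stability.** For some $\lambda\ge1$ and all $v\in\mathcal V$, $\|Z_v-Z_{v_0}\|\le\lambda\|v-v_0\|$.

In the upper bounds, constants $C,C_0,C_1$ depend only on $\Lambda$.

With bounded rewards and weights, C1 holds for (2), for $\hat q_v=0$, and for $\hat q_v=\hat r+\gamma\hat Pv$ with $\hat r$ bounded and $\hat P$ a Markov kernel.

Condition C3 is a one-step coverage condition. Since $\rho\Pi P_\pi=\rho P_\pi$, Jensen's inequality allows $\lambda=\kappa(\mathcal P)$ for (2), and $\lambda=\|w\|_\infty^{1/2}\kappa(\mathcal P)$ for exact importance weighting. For the model-based $\hat q_v$, it suffices that the true and fitted next-state laws, under $b_0$ and $\pi$, have bounded densities with respect to $\rho$.

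Under C1, Brouwer's theorem gives a predictor with $\xi=0$. For the targets (2), $U$ is a sup-norm $\gamma$-contraction, so $K$ iterations give $\xi\le2\gamma^K$. For general doubly robust targets we keep $\xi$ in the bounds.

**Theorem 1 (Localized bounds for histogram calibration).** *Assume C1–C3. Fix a partition with $\min_jp_j\ge60\ell/N$, and define*

$$
\Psi(v)^2=\frac\ell N+\min\Big\{\frac JN,\ \
\frac{D\nu}{n}+\frac DN\big(\lambda\ell\|v-v_0\|+\eta(v_0)\big)\Big\}.
$$

*With probability at least $1-\delta$, every $v\in\mathcal H$ satisfies*

$$
\begin{aligned}
\mathrm{Cal}(v)&\le C\Psi(v)+\eta(v)+3\xi(v),\\
\|v-v_0\|&\le\kappa(\mathcal P)\big\{\|\Pi v_0-v_0\|+C\Psi(v)+\eta(v)+3\xi(v)\big\}.
\end{aligned}
$$

*Without C3, the same holds with the minimum replaced by $J/N$.*

The first branch of the minimum is the usual histogram rate. In the second branch, noise is averaged over all $n$ transitions. The part averaged over only $N$ trajectories shrinks with the value error and the bias.

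### 3.2 Choosing the Partition

To use the second branch, we need both $D\lesssim B$ and rounding error of order $1/B$. Equal-mass bins guarantee only the first property, and equal-width bins only the second. Balancing mass times width gives both.

**Algorithm 1 (Balanced Bellman Calibration).** The input is a tolerance $\tau\in(0,1]$. For each $B\in\{1,2,4,\dots\}$ with $B\le1/\tau$:

1. **Partition.** Divide $[-1,1]$ into $B$ equal cells. Add cells to the current bin from left to right. Close the bin as soon as its number of cells times its $\mathbb P_1$-mass reaches $1/B$. Attach leftover cells to the last closed bin. Call the result $\mathcal P_B$.
2. **Fit.** Using folds 1 and 2 only, compute a histogram predictor $V_B\in\mathcal V$ on $\mathcal P_B$, for example by iterating $U$.
3. **Compare.** Accept $B$ if
$$
T_B^2:=\sum_j\frac{\{(\mathbb P_2-\mathbb P_3)[1_jZ_{V_B}]\}^2}{\mathbb P_11_j}\le\tau^2.
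$$

Return $V=V_{\hat B}$, where $\hat B$ is the largest accepted value, or $1$ if none is accepted.

### 3.3 Calibration and Value Error

Collect the auxiliary-model and iteration errors in

$$
e=\max\Big\{\eta(v_0),\ \max_B\big[\eta(V_B)+3\xi(V_B)\big]\Big\}.
$$

For unbiased targets and exact fixed points, $e=0$.

**C4 Aggregated concentrability.** The candidate partitions satisfy $\kappa(\mathcal P_B)\le\kappa<\infty$.

**Theorem 2 (Calibration and value error).** *Assume C1 and C2. There is a constant $C_0$ such that, if $N\tau^2\ge C_0\ell$, the following hold with probability at least $1-\delta$. The value bounds hold simultaneously for all $\alpha\ge1$ and all $\alpha$-Lipschitz maps $\theta:[-1,1]\to\mathbb R$, with $\epsilon=\|\theta\circ\hat v-v_0\|$.*

*(a) The output of Algorithm 1 satisfies*

$$
\mathrm{Cal}(V)\le2\tau+\eta(V)+3\xi(V),\qquad
\|V-v_0\|\le\kappa(\mathcal P_{\hat B})\Big\{\epsilon+e+C\alpha\Big(\tau+\frac1{N\tau^2}\Big)\Big\}.
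$$

*(b) If C3 and C4 also hold and $\vartheta:=C_0\alpha\kappa\lambda\ell/(N\tau^2)\le1$, then*

$$
\|V-v_0\|\le\kappa\Big\{(1+\vartheta)(\epsilon+e)+C\alpha\Big(\tau+\frac{\nu}{n\tau^2}\Big)\Big\}.
$$

Take $\theta$ to be the identity. Part (a), with $L=1$ and $\tau=n^{-1/3}$, recovers (1) without the logarithm. For part (b), choose

$$
\tau=\Big(\frac\nu n\Big)^{1/3}+\Big(\frac{C_0\kappa\lambda\ell}{N}\Big)^{1/2},
\tag{3}
$$

provided this is at most one. Then

$$
\mathrm{Cal}(V)\le2\tau+e,\qquad
\|V-v_0\|\le\kappa\big\{(1+\vartheta)(\|\hat v-v_0\|+e)+C\tau\big\}.
$$

The factor $1+\vartheta$ is at most two. For fixed $\kappa\lambda$, it tends to one whenever $N\tau^2/\ell\to\infty$. The algorithm takes only $\tau$ as a tuning input, although the choice (3) requires bounds on $\nu$ and $\kappa\lambda$.

**Low noise.** When $\nu=0$, the rate is $\sqrt{\kappa\lambda\ell/N}$ for every initial predictor. For bounded $\lambda$, this improves on $(\ell/N)^{1/3}$ once $\kappa(\ell/N)^{1/3}$ is small. That is the same regime in which the value bound in (1) becomes informative.

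**Dependent data.** When $\nu\asymp1$ and $\kappa\lambda$ is fixed, the rate remains $n^{-1/3}$ for all $L\lesssim n^{1/3}/\ell$. This holds even if the state never changes within a trajectory.

## 4 Lower Bounds

For $\nu\in[0,1]$, let $\mathcal M(\nu)$ be the class of single-action instances, including the predictor $\hat v$, with discount $\gamma$, stationary $\rho$, $|R|\le2$, and noise level at most $\nu$. The target is $R+\gamma v(S')$. On this class, C1–C4 hold with $\Lambda=4$, $\lambda=2$, and $\kappa=1/(1-\gamma)$. Moreover, $\eta\equiv0$ and $U$ is a contraction.

**Theorem 3 (Minimax lower bound).** *Fix $\gamma\in[0,1)$ and $M\ge1$, and let $e^{-N}\le\delta\le1/8$. Consider any procedure, possibly randomized, that sees all three folds, including the full states. Suppose that on every instance in $\mathcal M(\nu)$, with probability at least $1-\delta$, it returns a bounded $V$ with*

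$$
\mathrm{Cal}(V)\le\tau,\qquad \|V-v_0\|\le M\|\hat v-v_0\|+\Delta.
$$

*Then, for some $c>0$ depending only on $\gamma$ and $M$,*

$$
\tau\ge c\sqrt{\frac{\log(1/\delta)}N},\qquad
\tau+\Delta\ge\frac{c\,\nu}{n\tau^2}.
$$

If $\delta\le1/N$, then $\ell\le2\log(1/\delta)$. For such $\delta$ and fixed $M\ge2/(1-\gamma)$, Theorems 2 and 3 therefore identify the minimax order of $\max(\tau,\Delta)$ as

$$
(\nu/n)^{1/3}+\sqrt{\log(1/\delta)/N},
$$

with no logarithmic gap.

The next result shows that a sharper analysis of equal-width or equal-mass bins, with their number fixed in advance, could not give this rate.

**Theorem 4 (Bins chosen from predictions alone).** *Run histogram calibration to convergence on $N$ trajectories. Suppose its interval partition depends only on the observed predictions and has no empirically empty bins. There are two instances in $\mathcal M(0)$, the first with $\hat v=v_0$, such that*

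$$
\big(E_1\|V-v_0\|^2\big)^{1/2}\;E_2\big[\mathrm{Cal}(V)^2\big]\ge\frac{(1-\gamma)^2}{\sqrt{12}\,N}.
$$

Thus one of the two root-mean-square errors is at least of order $N^{-1/3}$. Allowing a larger coefficient on $\|\hat v-v_0\|$ does not help, because this term is zero in the first instance.

## 5 Conclusion

The cost of Bellman calibration with a value-error guarantee has two parts. Target noise gives a cube-root term in the number of transitions. Misspecification gives a square-root term in the number of trajectories. Balanced bins with a held-out choice of resolution attain both.

Our optimality claim concerns $\nu$, $n$, and $N$ at fixed discounting and coverage. We do not show that the dependence on $\kappa$, $\lambda$, or the auxiliary-model error is optimal. The value guarantee still uses aggregated concentrability, and part (b) requires it for all $O(\log N)$ candidate partitions.

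## A Notation and Deterministic Lemmas

Fix a partition with all $p_j>0$. Write $E[\,\cdot\mid j]$ for expectation under $P_0$ given bin $j$. Define

$$
\phi=(1_j/\sqrt{p_j})_{j\le J},\qquad
G_k(f)=(\mathbb P_k-P_0)[\phi f]\in\mathbb R^J,\qquad
\mathrm{res}(v)=\|\Pi\mathcal Tv-v\|.
$$

Let $\mathcal E_k$ be the event that $p_j/2\le\mathbb P_k1_j\le2p_j$ for all $j$.

The first lemma is the calibration–refinement argument of van der Laan and Kallus (2025), including their reduction for control.

**Lemma S1 (Error propagation).** *For $v\in\mathcal H$,*

$$
\mathrm{Cal}(v)\le\mathrm{res}(v),\qquad
\|v-v_0\|\le\kappa(\mathcal P)\{\|\Pi v_0-v_0\|+\mathrm{res}(v)\}.
$$

*Proof.* The first bound is Jensen's inequality, since $v$ is a function of the bin.

For the second, note that $\mathcal Tv-\mathcal Tv_0=\gamma P_\pi(v-v_0)$. In control this holds for a policy depending on $v$, because $\max_av-\max_av_0$ lies between $\min_a(v-v_0)$ and $\max_a(v-v_0)$.

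With $f=(v-\Pi\mathcal Tv)+(\Pi v_0-v_0)$, we obtain $v-v_0=f+\gamma\Pi P_\pi(v-v_0)$. Hence $v-v_0=\sum_t\gamma^t(\Pi P_\pi)^tf$. Jensen's inequality bounds $\|(\Pi P_\pi)^tf\|^2$ by $\int f^2\,d\{\rho(\Pi P_\pi)^t\}$. Change measure to $\rho$ and sum over $t$. ∎

**Lemma S2 (Clipped fixed points).** *On $\mathcal E_2$, every $v\in\mathcal H$ satisfies*

$$
\mathrm{res}(v)\le|G_2(Z_v)|+\eta(v)+3\xi(v).
$$

*Proof.* Put $r_j=E[\mathcal Tv-v\mid j]$, $\hat r_j=\mathbb P_2[1_jZ_v]/\mathbb P_21_j$, and $m_j=\mathbb P_21_j/p_j\le2$. Let $c_j$ be projection onto $[-1-v_j,1-v_j]$.

This interval contains $0$ and $r_j$. Thus $c_j(r_j)=r_j$ and $|c_j(m_j\hat r_j)|\le2|c_j(\hat r_j)|=2|(Uv-v)_j|$. Since $c_j$ is 1-Lipschitz,

$$
|r_j|\le|m_j\hat r_j-r_j|+2|(Uv-v)_j|.
$$

Moreover, $m_j\hat r_j-r_j=G_2(Z_v)_j/\sqrt{p_j}+E[\beta_v\mid j]$. Take $L^2(\rho)$ norms and use $\|Uv-v\|\le\sqrt2\,\xi(v)$. ∎

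**Lemma S3 (Sums of binwise moments).** *For bounded $f$,*

$$
\sum_jE[\,|f|\mid j]\le D\|f\|,\qquad
\sum_jE[f^2\mid j]\le\min\{J\|f\|_\infty^2,\ D\|f\|_\infty\|f\|\}.
$$

*Proof.* We have $E[\,|f|\mid j]\le p_j^{-1/2}(P_0[1_jf^2])^{1/2}$. Summing and applying Cauchy–Schwarz proves the first bound. The second follows from $f^2\le\|f\|_\infty|f|\le\|f\|_\infty^2$. ∎

## B Proof of Theorem 1

### B.1 Concentration for a single function

The empirical mass $\hat p$ of a fixed set of mass $p$ is an average of $N$ independent $[0,1]$-valued variables, each with variance at most $p$. Bernstein's inequality gives $|\hat p-p|\le\sqrt{2px/N}+2x/(3N)$, except with probability $2e^{-x}$. Taking $x=5\ell$ yields

$$
|\hat p-p|\le p/4+15\ell/N
\quad\text{except with probability }2e^{-5\ell}.
\tag{S1}
$$

In this appendix, assume $\min_jp_j\ge60\ell/N$. Then $J\le N/120$, and $\mathcal E_k$ fails with probability at most $2Ne^{-5\ell}\le1/4$. Fix a fold and drop the index $k$.

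For one trajectory, put $W(f)=L^{-1}\sum_t\phi(S_t)f(O_t)$. Jensen's inequality gives

$$
E|W(f)|^2\le\sum_jE[f^2\mid j].
\tag{S2}
$$

We use the following form of Theorem 6.10 of Boucheron et al. (2013). If $F$ is convex and $b$-Lipschitz and $\varepsilon$ has independent Rademacher coordinates, then $\Pr\{F(\varepsilon)>EF(\varepsilon)+b\sqrt{8x}\}\le e^{-x}$.

**Lemma S4.** *Let $f$ be fixed, with $|f|\le a$ and $E|W(f)|^2\le s^2$. For $x>0$,*

$$
\Pr\big(\mathcal E,\ \sqrt N|G(f)|>4s+10a\sqrt x\big)\le4e^{-x}.
$$

*Proof.* Take an independent copy of the fold, marked by primes. By Markov's inequality, the event $\mathcal E'\cap\{\sqrt N|G'(f)|\le2s\}$ has probability at least $1/2$.

Put $X_i=W_i(f)-W_i'(f)$ and $\mathcal F=\{\mathbb P1_j+\mathbb P'1_j\le4p_j\text{ for all }j\}$. The event $\mathcal F$ is unchanged when paired trajectories are exchanged. The probability in the lemma is therefore at most

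$$
2\Pr\Big(\mathcal F,\ \Big|\sum_i\varepsilon_iX_i\Big|>\sqrt N(2s+10a\sqrt x)\Big).
$$

We have $|X_i|^2\le4a^2/\min_jp_j\le4a^2N$ and $E|X_i|^2\le2s^2$. Using $e^y\le1+2y$ on $[0,1]$, Chernoff's method gives

$$
\sum_i|X_i|^2\le4Ns^2+4a^2Nx
$$

except with probability $e^{-x}$. When this holds, $E_\varepsilon|\sum_i\varepsilon_iX_i|\le2\sqrt N(s+a\sqrt x)$.

On $\mathcal F$, Jensen's inequality within each trajectory shows that every unit vector $z$ satisfies

$$
\sum_i\langle z,X_i\rangle^2
\le2a^2N\sum_jz_j^2\,\frac{\mathbb P1_j+\mathbb P'1_j}{p_j}\le8a^2N.
$$

Thus $\varepsilon\mapsto|\sum_i\varepsilon_iX_i|$ is convex and $a\sqrt{8N}$-Lipschitz. It exceeds its conditional mean by more than $8a\sqrt{Nx}$ with conditional probability at most $e^{-x}$. Adding the two failure probabilities proves the claim. ∎

### B.2 A localized maximal inequality

The fitted predictor appears inside its own target, so we need a bound that is uniform over $\mathcal H$. By Lemma S3, predictors near $v_0$ have coefficient vectors in a small $\ell^1$ ball. We chain over that ball in the sup norm.

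**Lemma S5.** *Under the assumptions of Theorem 1, with probability at least $1-e^{-3\ell}$, the event $\mathcal E$ holds and $|G(Z_v)|\le C\Psi(v)$ for all $v\in\mathcal H$. Without C3, the bound is $C\sqrt{(J+\ell)/N}$.*

*Proof.* **Step 1: the true value function.** Since $\mathcal Tv_0=v_0$, we can write $Z_{v_0}=\zeta+\beta_{v_0}(S)$, where $\zeta=\widehat Y_{v_0}-E[\widehat Y_{v_0}\mid S]$. The vectors $\phi(S_t)\zeta(O_t)$ are martingale differences. By orthogonality and Lemma S3,

$$
E|W(\zeta)|^2=\frac1L\sum_jE[\sigma^2(S)\mid j]\le\frac{D\nu}L.
$$

By (S2) and Lemma S3, we also have $E|W(\beta_{v_0})|^2\le D\Lambda\eta(v_0)$ and $E|W(Z_{v_0})|^2\le J\Lambda^2$. Lemma S4 now shows that on $\mathcal E$, outside an event of probability $4e^{-5\ell}$,

$$
N|G(Z_{v_0})|^2\le C\big[\ell+\min\{J,\ D\nu/L+D\eta(v_0)\}\big].
\tag{S3}
$$

**Step 2: nets.** Fix $r\in(0,\infty]$. Put $\mathcal H_r=\{v\in\mathcal H:\|v-v_0\|\le r\}$ and $d=\min\{J,\lambda\ell Dr\}$. Assume $\mathcal H_r$ is nonempty and fix $v^\circ\in\mathcal H_r$. Lemma S3 gives $\sum_j|v_j-v_j^\circ|\le2Dr$ on $\mathcal H_r$.

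For $i\ge1$, round each coordinate of $2^i(v-v^\circ)$ toward zero. The resulting integer vector has $\ell^1$ norm at most $2^{i+1}Dr$ and entries bounded by $2^{i+1}$. The number of possible vectors is at most

$$
\min\big\{(2J+1)^{2^{i+1}Dr},\ (2^{i+2}+1)^J\big\}\le\exp(C2^id).
$$

For each vector that occurs, choose one representative in $\mathcal H_r$. Let $v^{[i]}$ be the representative assigned to $v$, and set $v^{[0]}=v^\circ$. Then $\|v-v^{[i]}\|_\infty\le2^{1-i}$.

**Step 3: chaining.** Set $f_0=Z_{v^\circ}-Z_{v_0}$ and $f_i=Z_{v^{[i]}}-Z_{v^{[i-1]}}$. By C1, $\|f_i\|_\infty\le6\Lambda2^{-i}$, and $\sum_if_i$ converges uniformly to $Z_v-Z_{v_0}$.

The representatives lie in $\mathcal H_r$, so C3 gives $\|f_i\|\le2\lambda r$. Therefore (S2) and Lemma S3 give $E|W(f_i)|^2\le C2^{-i}d$.

There are at most $\exp(C2^id)$ possible links at level $i$. Apply Lemma S4 to each with $x=C2^id+5\ell+i$. The total failure probability is at most $4\sum_{i\ge0}e^{-5\ell-i}\le7e^{-5\ell}$. Otherwise, on $\mathcal E$,

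$$
\sqrt N\sup_{v\in\mathcal H_r}|G(Z_v-Z_{v_0})|
\le C\sum_{i\ge0}\big(2^{-i/2}\sqrt d+2^{-i}\sqrt{\ell+i}\big)
\le C\sqrt{d+\ell}.
\tag{S4}
$$

For $r=\infty$ we have $d=J$, and C3 is not needed.

**Step 4: peeling.** Apply (S4) with $r=\infty$ and with $r=2^m/(\lambda\ell D)$ for $0\le m\le\lceil\log_2J\rceil$. These are at most $N$ radii. Every $v\in\mathcal H$ belongs to one of these sets with

$$
d\le1+2\min\{J,\lambda\ell D\|v-v_0\|\}.
$$

Combine this with (S3). Including the failure of $\mathcal E$, the total failure probability is at most $13Ne^{-5\ell}\le e^{-3\ell}$. ∎

*Proof of Theorem 1.* Apply Lemma S5 to fold 2 and substitute into Lemmas S2 and S1. ∎

## C Proof of Theorem 2

### C.1 Balanced partitions

**Lemma S6.** *Suppose $B^2\le N/(100\ell)$. With probability at least $1-e^{-3\ell}$, the partition $\mathcal P_B$ satisfies $\mathcal E_1$ and*

$$
J\le B,\qquad \min_jp_j\ge60\ell/N,\qquad D\le\sqrt2\,B.
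$$

*On the same event, every $\alpha$-Lipschitz $\theta$ satisfies $\|\Pi v_0-v_0\|\le\|\theta\circ\hat v-v_0\|+4\alpha/B$.*

*Proof.* At least one bin closes, since the whole interval has empirical mass one. Clearly $J\le B$.

There are at most $B^2\le N$ unions of consecutive cells. By (S1), with the stated probability they all satisfy

$$
|\hat p-p|\le p/4+0.15/B^2.
\tag{S5}
$$

If bin $j$ had $m_j$ cells when it closed, its final empirical mass satisfies $\hat p_j\ge1/(m_jB)\ge B^{-2}$. Hence $0.68\,\hat p_j\le p_j\le1.54\,\hat p_j$. This proves $\mathcal E_1$ and the lower bound on $p_j$. It also gives $D^2\le2B\sum_jm_j\le2B^2$.

Let $\bar v$ assign to each bin the midpoint of its closing cell. The closing cells contribute at most $B^{-2}$ to $\|\hat v-\bar v\|^2$. The other cells form disjoint runs, each either preceding a closing cell or left over at the end.

A run of $m$ cells did not close, so its empirical mass is below $1/(mB)$. By (S5), its mass is at most $1.54/(mB)$. On the run, $|\hat v-\bar v|\le(2m+1)/B\le3m/B$. It therefore contributes at most $14m/B^3$.

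Summing over runs gives $\|\hat v-\bar v\|\le4/B$. Finally, $\theta\circ\bar v$ is constant on bins, so $\|\Pi v_0-v_0\|\le\|\theta\circ\bar v-v_0\|$, and the last claim follows. ∎

### C.2 Analysis of the selection rule

*Proof of Theorem 2.* Take $C_0\ge100$. Every candidate then satisfies $B^2\le\tau^{-2}\le N/(100\ell)$. Apply Lemma S6 to each candidate. Conditionally on fold 1, apply Lemma S5 to folds 2 and 3.

For a given $B$, abbreviate $G_k=G_k(Z_{V_B})$. The event $\mathcal E_1$ implies

$$
T_B/\sqrt2\le|G_2-G_3|\le\sqrt2\,T_B.
\tag{S6}
$$

**Step 1: accepted predictors are calibrated.** Choose a unit vector $z$, determined by folds 1 and 2, with $\langle z,G_2\rangle=|G_2|$. Given those folds, the variables $\langle z,W_i(Z_{V_B})\rangle$ from fold 3 are i.i.d. Their second moments are at most $\Lambda^2P_0\langle z,\phi\rangle^2=\Lambda^2$, and their absolute values are at most $\Lambda\sqrt{N/\ell}$. Bernstein's inequality gives

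$$
\langle z,G_3\rangle\le C\sqrt{\ell/N}
$$

except with probability $e^{-3\ell}$.

We have now used four events for each of at most $N$ candidates. They all hold with probability at least $1-4Ne^{-3\ell}\ge1-\delta$. The remainder of the proof is deterministic on their intersection.

For an accepted $B$ and sufficiently large $C_0$,

$$
|G_2|=\langle z,G_2-G_3\rangle+\langle z,G_3\rangle
\le\sqrt2\,\tau+C\sqrt{\ell/N}\le2\tau.
$$

Lemma S2 gives

$$
\mathrm{res}(V_B)\le2\tau+\eta(V_B)+3\xi(V_B).
\tag{S7}
$$

**Step 2: part (a).** Put $g=\max(|G_2|,|G_3|)$. By (S6) and Lemma S5,

$$
T_B^2\le8g^2\le C(B+\ell)/N.
$$

For large $C_0$, every candidate $B\le N\tau^2/C_0$ is accepted. In particular, $B=1$ is accepted, and $1/\hat B\le2\tau+2C_0/(N\tau^2)$.

Equation (S7) and Lemmas S1 and S6 give the calibration bound and

$$
\|V-v_0\|\le\kappa(\mathcal P_{\hat B})\{\epsilon+4\alpha/\hat B+2\tau+e\}.
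\tag{S8}
$$

This proves (a).

**Step 3: part (b).** For any candidate $B$, Lemmas S1, S2 and S6 give

$$
\|V_B-v_0\|\le\kappa(\epsilon+4\alpha/B+g+e).
$$

Insert this into the second branch of Lemma S5. With $u=\kappa\lambda\ell/N$, and using $D\le\sqrt2B$ and $\alpha,\kappa,\lambda,\ell\ge1$, we obtain

$$
g^2\le C\{B\nu/n+\alpha u+uB(\epsilon+e)+uBg\}.
$$

Young's inequality removes $g$ from the right side:

$$
g^2\le C_1\{B\nu/n+\alpha u+uB(\epsilon+e)+u^2B^2\},
\tag{S9}
$$

where $C_1$ does not depend on $C_0$. Note that $u=\vartheta\tau^2/(C_0\alpha)$. Define

$$
B^\star=\min\Big\{\frac1\tau,\ \frac{n\tau^2}{C_0\nu},\ \frac{8\alpha}{\vartheta(\epsilon+e)}\Big\},
$$

reading division by zero as infinity.

For $B\le B^\star$, the four terms in (S9) are at most $\tau^2/C_0$ times $1$, $1$, $8$ and $1$, respectively. Hence $T_B^2\le88C_1\tau^2/C_0\le\tau^2$ once $C_0\ge88C_1$.

Every candidate up to $B^\star$ is therefore accepted. Since also $\hat B\ge1$, we have $\hat B\ge B^\star/2$. Consequently,

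$$
\frac{4\alpha}{\hat B}\le8\alpha\tau+\frac{8C_0\alpha\nu}{n\tau^2}+\vartheta(\epsilon+e).
$$

Substitution into (S8) proves (b). ∎

## D Proofs of Theorems 3 and 4

Put $h=1-\gamma$. In every construction below, all states are absorbing and the mean reward is $hv_0$. Thus $\rho$ is stationary and

$$
\mathrm{Cal}(V)=h\,\|E_\rho[v_0-V\mid V]\|.
\tag{S10}
$$

We use two standard facts (Tsybakov, 2009, Chapter 2). The two error probabilities of any test sum to at least $\max\{1-\mathrm{TV},\tfrac12e^{-\mathrm{KL}}\}$, and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For $0\le t\le1/2$, the divergence between random signs with means $t$ and $-t$ is $t\log\frac{1+t}{1-t}\le3t^2$.

*Proof of Theorem 3.* **The trajectory term.** Let $\rho$ be uniform on $Q$ states, let $\hat v=0$, and make rewards deterministic. Draw the values $v_0(s)$ as independent signs, with common mean either $t$ or $-t$, where

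$$
t=\tfrac16\sqrt{\log(1/\delta)/N}\le\tfrac16.
$$

Every realization is an instance in $\mathcal M(0)$. Given the visited states, the data reveal at most $3N$ independent signs. The divergence between the two mixtures is therefore at most $9Nt^2=\frac14\log(1/\delta)$.

Suppose $\tau<ht$. On the success event, (S10) gives $|E_\rho V-E_\rho v_0|\le\tau/h<t$. As $Q\to\infty$, $E_\rho v_0$ converges in probability to $\pm t$. The sign of $E_\rho V$ is then a test whose errors sum to at most $2\delta+o(1)$.

This is impossible, because $\frac12\delta^{1/4}>2\delta$ for $\delta\le1/8$. Hence $\tau\ge ht$, which is the first claim. In particular,

$$
n\tau^2\ge h^2/18.
\tag{S11}
$$

**The noise term.** Assume $\nu>0$ and put $b=\sqrt\nu\le1$. If $\tau>hb/64$, then (S11) gives $\nu/(n\tau^2)\le18b/h^2\le1152\,\tau/h^3$, and we are done. Otherwise set

$$
a=32\tau/h\le1/2,\qquad t=ha/b\le1/2,\qquad m=\lceil72nt^2\rceil.
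$$

Let $\rho$ be uniform on $[-1/2,1/2]$ and let $\hat v(s)=s$. Divide this interval into $m$ equal cells. For $\omega\in\{\pm1\}^m$, set $v_0(s)=s+a\omega_j$ on cell $j$. The reward there is $hs+b\chi$, where $\chi$ is a fresh random sign with mean $t\omega_j$. These instances belong to $\mathcal M(\nu)$ and have $\|\hat v-v_0\|=a$.

Each cell contains $3n/m$ transitions in expectation. Changing one coordinate of $\omega$ thus gives divergence at most $9nt^2/m\le1/8$, and total variation at most $1/4$. As in Assouad's lemma, under uniform $\omega$ every estimator misclassifies an expected fraction of at least $3/8$ of the coordinates.

We now estimate $\omega$ from $V$. Let $\psi_j$ be the symmetric tent function of height one supported on cell $j$. Then

$$
\sum_j\psi_j\le1,\qquad E_\rho\psi_j(\hat v)=\frac1{2m},\qquad
\sum_j|\psi_j(x)-\psi_j(y)|\le2m|x-y|.
$$

Let $\hat\omega_j$ be the sign of $H_j=E_\rho[\psi_j(V)(V-\hat v)]$, which can be computed without knowing $\omega$. We have

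$$
H_j-\frac{a\omega_j}{2m}
=E_\rho[\psi_j(V)(V-v_0)]
+E_\rho\big[\{\psi_j(V)-\psi_j(\hat v)\}(v_0-\hat v)\big].
$$

On the success event, (S10) therefore yields

$$
\sum_j\Big|H_j-\frac{a\omega_j}{2m}\Big|
\le\frac\tau h+2ma\|V-\hat v\|
\le\frac a{32}+2ma\{(M+1)a+\Delta\}.
$$

Suppose $(M+1)a+\Delta\le1/(32m)$. The sum is then at most $3a/32$. Each wrong sign contributes at least $a/(2m)$, so at most a fraction $3/16$ of the signs are wrong. Allowing for failure, the expected fraction is at most $3/16+\delta<3/8$, a contradiction.

Hence $(M+1)a+\Delta>1/(32m)$. By (S11), $m\le C_\gamma n\tau^2/\nu$ for a constant depending only on $\gamma$. Substituting $a=32\tau/h$ proves the second claim. ∎

*Proof of Theorem 4.* Let the state $(x,z)$ be uniform on $[-1/2,1/2]\times\{\pm1\}$, with $\hat v(x,z)=x$ and deterministic rewards. Take $v_0=x$ in the first instance and $v_0=z$ in the second. The partition has the same law in both.

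Let $N_j$ count the trajectories in bin $j$, and put $q=\sum_jp_j^3$. At the fixed point, $V_j$ is the average of $v_0$ over those $N_j$ trajectories.

In the first instance, the variance of $x$ within bin $j$ is $p_j^2/12$. Hence $\|V-v_0\|^2\ge q/12$.

In the second instance, $z$ is independent of $x$, so (S10) gives $\mathrm{Cal}(V)=h\|V\|$. Conditionally on the observed predictions, the mean of $\mathrm{Cal}(V)^2$ is

$$
h^2\sum_j\frac{p_j}{N_j}\ge\frac{h^2}N\Big(\sum_j\sqrt{p_j}\Big)^2\ge\frac{h^2}{N\sqrt q}.
$$

The first inequality is Cauchy–Schwarz. The second is Hölder's inequality in the form $1=\sum_jp_j\le(\sum_j\sqrt{p_j})^{4/5}q^{1/5}$.

Jensen's inequality gives $E[q^{-1/2}]\ge(Eq)^{-1/2}$. Multiplying the bounds for the two instances proves the theorem. ∎
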